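# Stationary Hypergraph Matching Without Super-Symmetry: The Optimal Relaxation Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, up to logarithmic factors, the worst-case relaxation weight that a discrete hypergraph matching solver needs in order to have a fixed point when the affinity tensor is not assumed super-symmetric. The adaptive solver of Yan, Li, Li, and Cao repeats a linear assignment step and adds a relaxation term on demand. Its analysis requires super-symmetry. We consider $n$ nodes, a fixed order $m\ge2$, and arbitrary tensors with entries in $[0,1]$. A weight of order $n$ trivially makes every permutation stationary. We prove that a weight $O(n^{2/3}\log^{7/3}n)$ always yields a stationary permutation, and we construct asymmetric tensors that have none below a weight of order $n^{2/3}\log^{1/3}n$. The lower bound covers every relaxation supported on repeated indices, and every super-symmetric relaxation whose score is constant on permutations. The upper bound concerns existence only: for $m\ge3$, an asymmetric tensor can keep the solver cycling however much weight is added on demand.**

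***Index Terms*—Fixed points, hypergraph matching, linear assignment, lower bounds.**

## I. Introduction

Hypergraph matching seeks a one-to-one correspondence between two sets of $n$ nodes under an affinity tensor of order $m$. A discrete solver never leaves the set of permutations. It contracts the tensor with its latest iterates and solves the resulting linear assignment problem.

Such an iteration may cycle. The hyper adaptive discrete gradient assignment method (HADGA) of Yan *et al.* [1], [2] responds by adding weight to the tensor entries that have a repeated index. This shifts the scores of all permutations equally. Under super-symmetry and a no-ties assumption, [1, Th. 2] states that suitable weights lead to a fixed point.

### A. Motivation

There are two natural directions in which to improve that theorem.

The first is the size of the weights. Once they are of order $n$ times the largest affinity, every permutation is a fixed point. Stationarity is informative only below that level.

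The second is super-symmetry. It supplies the increasing score on which the analysis rests, yet the implementation in [1, Sec. IV-C] gives it up by storing only one of three symmetric copies of the added entries. Asymmetry also occurs whenever the support that one candidate match lends to another is not reciprocated.

We study the two directions together. Without super-symmetry, what is the least weight that guarantees a stationary permutation?

### B. Outline of Our Approach

A doubly stochastic fixed point always exists, but its support may contain long alternating cycles. Rounding whole cycles of length $\ell$ disturbs the gradient by about $\sqrt{n\ell}$. Cutting them creates defective matches, and repairing a defect can gain about $n/\ell$ per changed row. The two effects balance at $n^{2/3}$. Our lower bound realizes this balance.

The upper bound is harder, because repairing defects disturbs the gradient again, and does so with a bias. We therefore do not round a continuous solution. We build a sequence of ever smaller repairs that depend continuously on a guess of the gradient. One application of Brouwer's theorem then makes the guess account for all of them.

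### C. Contribution

For fixed $m\ge2$ and entries in $[0,1]$, we prove the following.

1) Every tensor has a strictly stationary permutation at weight $O(n^{2/3}\log^{7/3}n)$ (Theorem 1). To our knowledge, no $o(n)$ bound was known without symmetry, even for $m=2$.
2) For large $n$, some asymmetric tensor has no stationary permutation below weight $\Omega(n^{2/3}\log^{1/3}n)$ (Theorem 2). This holds for two broad classes of relaxations, which include all those of [1] and may depend on the instance.
3) For $m\ge3$, existence cannot be upgraded to convergence of HADGA at any weight (Proposition 1).

Table I places these results among the earlier guarantees.

**TABLE I. Relaxation weights for fixed $m$ and entries in $[0,1]$**

| Setting | Conclusion | Weight |
|---|---|---|
| Super-symmetric, no ties [1] | convergence | $\lambda_{q+1}>2n^{2q}\lambda_q$ |
| Any tensor (trivial) | all permutations stationary | $O(n)$ |
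| Any tensor, no column constraints (from [7]) | a stationary point exists | $O(\sqrt{n\log n})$ |
| Any tensor (Theorem 1) | a stationary permutation exists | $O(n^{2/3}\log^{7/3}n)$ |
| Some asymmetric tensor (Theorem 2) | none exists | below $\Omega(n^{2/3}\log^{1/3}n)$ |

## II. Related Work

### A. Discrete Matching With Symmetric Affinities

Leordeanu *et al.* [3] combine linear assignment with a line search. Tian *et al.* [4] study the convergence of the second-order iteration, and Yan *et al.* [1], [2] treat order $m$. Nguyen *et al.* [5], [6] add a term that is constant on permutations and obtain monotone block coordinate ascent. All of these arguments use a score that increases along the iteration.

### B. Equilibria and Rounding

The closest work without such a score is that of Azrieli and Shmaya [7]. They consider $n$ players with $q$ strategies each, where one player changes another's payoff by at most one. They show that a pure $\sqrt{8n\log(2qn)}$-equilibrium exists, and that an error of order $\sqrt n$ can be necessary. This settles our question, up to a logarithm, when the rows may choose columns independently. Our hard instance borrows their zero-sum game with random signs.

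Independent sampling, on which their upper bound rests, does not produce a permutation. Arora *et al.* [8] round doubly stochastic matrices by cutting alternating cycles into paths, at the price of leaving some nodes unmatched. We use their idea of cutting, in a continuous form.

### C. Nonlinear Approximation

Our proof describes a gradient continuously by few parameters. For this we combine Maurey's sampling argument [9], the smoothing-and-covering argument from the theory of exponential attractors [10], and a theorem of Cohen *et al.* [11]. Related width estimates appear in work on list replicability [12]. We prove the estimate we need and do not count it as a contribution.

### D. Open Issues

The results above do not say whether an arbitrary tensor has a stationary permutation at any weight $o(n)$. Nor do they say whether the one-to-one constraint changes the exponent $1/2$ of [7]. We answer both questions affirmatively.

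## III. Main Results and Theory

### A. General Formulation

Let $n\ge m\ge2$ and $N=n^2$. Let $\Pi\subset\{0,1\}^N$ be the set of vectorized permutation matrices. We view the $N$ coordinates as the edges of the complete bipartite graph on rows and columns, and identify a binary vector with its edge set. The number of rows on which $x,y\in\Pi$ differ is
$$d(x,y)=n-\langle x,y\rangle=\tfrac12\|x-y\|_1 .$$

For a tensor $\mathbf T$ of order $m$, write $\mathbf T(x_1,\dots,x_m)$ for its multilinear form and $\|\mathbf T\|_\infty$ for its largest absolute entry. The tensor is *super-symmetric* if it is invariant under permuting its $m$ indices. Logarithms are natural unless marked otherwise.

The iteration of [1] is
$$x_{k+1}\in\arg\max_{y\in\Pi}\mathbf T(x_{k+2-m},\dots,x_k,y).\tag{1}$$
All $m-1$ initial iterates equal the vector with entries $1/n^2$.

*Definition 1:* A permutation $x$ is *stationary* for $\mathbf T$ if $\mathbf T(x,\dots,x,y-x)\le0$ for every $y\in\Pi$. It is *strictly stationary* if the inequality is strict for $y\ne x$.

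Under any rule for breaking ties, a fixed point of (1) is stationary. A strictly stationary permutation is a fixed point under every rule.

### B. Short Note on the Relaxation Term

Let $\mathbf U^{(q)}$ be the indicator of the index tuples whose most frequent index occurs exactly $q$ times, and put $\mathbf U=\sum_{q=2}^m\mathbf U^{(q)}$. HADGA runs (1) on $\mathbf T=\mathbf H+\lambda\mathbf U$, where $\mathbf H$ is the affinity tensor. The accumulated weight $\lambda$ starts at zero and increases when a cycle is detected. The analysis in [1] also allows a separate weight $\lambda_q$ for each $\mathbf U^{(q)}$.

Put $\kappa=(m-1)\prod_{i=1}^{m-2}(n-i)$, so that $\kappa\ge(2n/m)^{m-2}$. The number of tuples in $x^{m-1}\times y$ with distinct indices is a constant minus $\kappa\langle x,y\rangle$. Hence
$$\mathbf U(x,\dots,x,y-x)=-\kappa\,d(x,y).$$

For $\mathbf H$ with entries in $[0,1]$, define the normalized gradient and the *slope* of $x\in\Pi$ by
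$$g(x)=n^{2-m}\,\mathbf H(x,\dots,x,\cdot)\in[0,n]^N,\qquad s(x)=\max_{y\in\Pi,\ y\ne x}\frac{\langle g(x),y-x\rangle}{d(x,y)} .$$
Then
$$x\text{ is strictly stationary for }\mathbf H+\lambda\mathbf U\iff\lambda\kappa>n^{m-2}s(x).\tag{2}$$
Each row gains at most $n$, so $s(x)\le n$. This is the trivial bound of Table I.

### C. Main Theorems

We first show why the question has to be about existence.

*Proposition 1:* For $n\ge m\ge3$, there is a tensor $\mathbf H$ with entries in $[0,1]$ that has the following property. Suppose the first $m-1$ steps of (1) use $\mathbf H$, and later steps use $\mathbf H+\sum_q\lambda_q\mathbf U^{(q)}$ with arbitrary time-varying weights $\lambda_q\ge0$. Then every maximizer is unique, and the iterates cycle with period $m-1$.

*Proof:* Take disjoint permutations $a_1,\dots,a_{m-1}$, indexed modulo $m-1$. Let $\omega_1=1$, and let $\omega_t=1/2$ for the other residues. Set $H_{i_1\dots i_m}=\omega_{t+1}$ if $i_{m-1}\in a_t$ and $i_m\in a_{t+1}$ for some $t$. Set all other entries to zero.

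The first step maximizes $\langle\sum_t\omega_ta_t,y\rangle$ and returns $a_1$. When the latest iterate is $a_t$, the tensor $\mathbf H$ contributes a positive multiple of $\langle a_{t+1},y\rangle$. So the first $m-1$ iterates are $a_1,\dots,a_{m-1}$.

Whenever the latest $m-1$ iterates are these permutations in some order, the relaxation contributes $\lambda_2n^{m-2}\langle\sum_ta_t,y\rangle$. Every $a_t$ maximizes this term. Thus $a_{t+1}$ remains the unique maximizer. ∎

Stationary solutions, however, survive the loss of symmetry at a weight far below $n$.

*Theorem 1:* For every $m\ge2$ there is a constant $C_m$ such that, for every $n\ge m$ and every tensor $\mathbf H$ with entries in $[0,1]$, the tensor $\mathbf H+\lambda\mathbf U$ has a strictly stationary permutation whenever
$$\lambda\ge C_m\,n^{2/3}\log^{7/3}n .$$

The proof is in the Appendix. The next theorem shows that the exponent cannot be lowered, even if the relaxation is redesigned.

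*Definition 2:* A real tensor $\mathbf R$ is *admissible* if at least one of the following holds.

- (a) It vanishes on all tuples of distinct indices.
- (b) It is super-symmetric, and $\mathbf R(x,\dots,x)$ is constant on $\Pi$.

Class (a) contains every $\sum_q\lambda_q\mathbf U^{(q)}$, as well as the asymmetric version implemented in [1]. Class (b) contains the third-order modification of [6].

*Theorem 2:* For all sufficiently large $n$ and all $2\le m\le n$, there is a tensor $\mathbf H$ with entries in $[0,1]$ such that $\mathbf H+\mathbf R$ has no stationary permutation for any admissible $\mathbf R$ with
$$\|\mathbf R\|_\infty\le\frac{n^{2/3}\log^{1/3}n}{300\,m^2}.$$

The proof is in Section IV. On this instance no initialization, schedule, or tie-breaking rule produces a fixed point within the stated weight.

### D. The Second-Order Case and Prices

For $m=2$ we have $\mathbf U=\mathbf I$ and $g(x)=\mathbf Kx$ for a matrix $\mathbf K$. The two theorems then say that the least shift $\lambda$ for which
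$$x\in\arg\max_{y\in\Pi}\,\langle(\mathbf K+\lambda\mathbf I)x,y\rangle$$
is solvable for every $\mathbf K\in[0,1]^{N\times N}$ is $n^{2/3+o(1)}$.

There is also an interpretation for every order. For $\varepsilon\ge0$, the inequality $s(x)\le\varepsilon$ says that $x$ is an optimal assignment for $g(x)+\varepsilon x$. By duality, this means that there are column prices at which each row is within $\varepsilon$ of its best choice. This is $\varepsilon$-complementary slackness [13], with values that depend on the assignment itself. For fixed $m$, the best guaranteed $\varepsilon$ is therefore $n^{2/3+o(1)}$, against $n^{1/2+o(1)}$ for independent choices [7].

## IV. Hard Instances and Discussion

### A. Effect of an Admissible Relaxation

*Lemma 1:* If $\mathbf R$ is admissible and $x,y\in\Pi$, then
$$|\mathbf R(x,\dots,x,y-x)|\le7m^2n^{m-2}\|\mathbf R\|_\infty\,d(x,y).$$

*Proof:* Normalize $\|\mathbf R\|_\infty=1$.

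In case (a), count the tuples in $x^{m-1}\times(x\triangle y)$ that have a repeated index. Each of the $\binom m2$ pairs of positions accounts for at most $2n^{m-2}d(x,y)$ of them.

In case (b), let $u=y-x$ and $F(t)=\mathbf R(x+tu,\dots,x+tu)$. Then $F(0)=F(1)$ and $F'(0)=m\mathbf R(x,\dots,x,u)$. On $[0,1]$ we have $|F''|\le m(m-1)n^{m-2}\|u\|_1^2$. Taylor's theorem gives
$$|\mathbf R(x,\dots,x,u)|\le\tfrac12(m-1)n^{m-2}\|u\|_1^2 .$$
This is $8(m-1)n^{m-2}$ if $y$ differs from $x$ by a 2-cycle, and $18(m-1)n^{m-2}$ for a 3-cycle.

Relabel the columns so that $x$ is the identity, and write $u(C)$ for the difference vector of a cycle $C$. For $\ell\ge3$,
$$u(1,2,\dots,\ell)=\sum_{i=2}^{\ell-1}u(1,i,i+1)-\sum_{i=3}^{\ell-1}u(1,i).$$
A cycle of length $\ell$ therefore contributes at most $26(m-1)n^{m-2}\ell$. Sum over the cycles of $y$ and use $26(m-1)\le7m^2$. ∎

### B. Construction

Put
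$$\ell=\lceil(n/\log n)^{1/3}\rceil,\qquad h=\lfloor n/(2\ell)\rfloor,\qquad\tau=\tfrac12\sqrt{h\log n}.$$
Let $\Gamma$ be a spanning bipartite graph made of the following disjoint blocks.

1) There are $h$ *cycle blocks*, each an alternating cycle on $\ell$ rows and $\ell$ columns. Block $i$ has exactly two perfect matchings, $v_i^+$ and $v_i^-$. Put $v_i=v_i^+-v_i^-$.
2) There is one complete block $Z$ on the remaining rows and columns. It has at least $n/2$ rows.

*Lemma 2:* For large $n$, there are vectors $w_1,\dots,w_h$, with entries $\pm1$ on $Z$ and zero elsewhere, such that for every $\sigma\in\{\pm1\}^h$ some perfect matching $y_Z$ of $Z$ satisfies
$$\Big\langle\sum_i\sigma_iw_i,\ y_Z\Big\rangle\ge n\tau/4 .$$

*Proof:* Choose the signs independently and uniformly. Call an edge $e\in Z$ *good* for $\sigma$ if $\sum_i\sigma_i(w_i)_e\ge\tau$. For fixed $\sigma$ these events are independent. By the moderate deviation estimate for the binomial distribution [14, Sec. VII.6], each has probability $n^{-1/8+o(1)}\ge n^{-1/4}$.

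Let $t=\lceil\sqrt n\rceil$. The probability that, for some $\sigma$, some $t\times t$ part of $Z$ has no good edge is at most
$$\exp(h+2t\log n-n^{3/4})=o(1).$$
Fix signs for which this does not happen. A maximal matching of good edges then misses fewer than $t$ rows of $Z$. Any completion of it has value at least $(n/2-t)\tau-th$. This exceeds $n\tau/4$ for large $n$, because $th=o(n\tau)$. ∎

Let $\gamma$ be the indicator vector of $\Gamma$. Define
$$\mathbf K=\frac13\Big(\mathbf 1\mathbf 1^T+\gamma\mathbf 1^T+\sum_{i=1}^h(w_iv_i^T-v_iw_i^T)\Big),\qquad H_{i_1\dots i_m}=K_{i_m,i_{m-1}} .$$
The $2h$ matrices $w_iv_i^T$ and $v_iw_i^T$ have disjoint supports, so all entries lie in $[0,1]$. For $x\in\Pi$,
$$3g(x)=3\mathbf Kx=n\mathbf 1+n\gamma+c,\qquad c=\sum_i\big(\langle v_i,x\rangle w_i-\langle w_i,x\rangle v_i\big).$$

The vector $c$ vanishes outside $\Gamma$, and it is at least $-h\ell\ge-n/2$ on $Z$. On cycle block $i$ it equals $|\langle w_i,x\rangle|$ on one of the two matchings and $-|\langle w_i,x\rangle|$ on the other. Call the first matching *preferred*.

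### C. Proof of Theorem 2

Fix $x\in\Pi$, and let $b$ be the number of its edges outside $\Gamma$.

*Case $b>0$.* Form a permutation $y\subset\Gamma$ as follows.

1) In each cycle block that has a row matched outside $\Gamma$, use the preferred matching. In the other cycle blocks, keep $x$.
2) In $Z$, keep the edges of $x$ that lie in $Z$, and complete them arbitrarily.

Then $d(x,y)\le\ell b$. The term $n\gamma$ gains $nb$. In the term $c$, no row of a cycle block loses, and each of the at most $b$ rematched rows of $Z$ loses at most $n/2$. Hence $3\langle g(x),y-x\rangle\ge nb/2$, and $s(x)\ge n/(6\ell)$.

*Case $b=0$.* Now $\langle v_i,x\rangle=\ell\sigma_i$ for some $\sigma\in\{\pm1\}^h$. Let $y$ use the preferred matchings on the cycle blocks, and the matching of Lemma 2 on $Z$. Then $\langle c,y\rangle\ge\ell n\tau/4$. Also $\langle c,x\rangle=0$ by the definition of $c$, and $\langle\gamma,y-x\rangle=0$. Since $d(x,y)\le n$, we get $s(x)\ge\ell\tau/12$.

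In both cases, for large $n$,
$$s(x)\ge\tfrac1{40}\,n^{2/3}\log^{1/3}n .$$
For the $y$ that attains $s(x)$, Lemma 1 gives
$$(\mathbf H+\mathbf R)(x,\dots,x,y-x)\ge n^{m-2}d(x,y)\big(s(x)-7m^2\|\mathbf R\|_\infty\big)>0 .$$
So $x$ is not stationary. ∎

### D. Discussion

The hard instance is dense and asymmetric. Theorem 2 makes no claim about super-symmetric affinities or sparse geometric ones. Theorem 1 applies to them, but we do not claim that it is sharp there.

Replacing $\mathbf H$ by its symmetrization preserves the matching objective but changes the iteration (1). That operation is in general not an admissible relaxation.

## V. Conclusion

For fixed order and arbitrary affinities in $[0,1]$, the least relaxation weight that guarantees a stationary permutation lies between constant multiples of $n^{2/3}\log^{1/3}n$ and $n^{2/3}\log^{7/3}n$. Thus the existence of the stationary solution in [1] does not depend on super-symmetry, although for $m\ge3$ the convergence of the solver does. The remaining factor $\log^2n$ is open. Our existence proof gives no efficient algorithm, and the complexity of finding the permutation is also open.

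## Appendix

*Proof of Theorem 1:* We first describe the idea, with logarithms and constants omitted. A point $\theta$ of a cube encodes a guess of the gradient in several layers.

Lemma 3 says that a correction of $\ell_1$-size $r$ can be described, with gradient error $\mu$, by $k\approx(r/\mu)^2$ continuous parameters. Lemma 4 says that over a $k$-dimensional parameter set one can choose near-optimal assignments continuously, with $O(k)$ defects. Lemma 5 says that rewarding this choice with weight $\mu$ confines the next correction to size $kn/\mu$.

Requiring one layer of the guess to be correct removes its parameters, so the next stage works over a set of smaller dimension. The sizes of successive corrections then obey
$$r\longmapsto r^2n/\mu^3 .$$
Starting from $r\approx n$, they shrink when $\mu^3\gg n^2$. The use of partial solution sets as parameter spaces is in the spirit of Browder [15], and the shrinking stages resemble partial coloring [16].

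### A. Continuous Compression

We use the following consequence of [11, eq. (1.10)].

> If a compact set $Y\subset\mathbb R^D$ is covered by $2^j$ Euclidean balls of radius $\rho>0$, where $j\ge1$ is an integer, then there are continuous maps $\alpha:Y\to\mathbb R^{26j}$ and $\alpha':\mathbb R^{26j}\to\mathbb R^D$ with $\|\alpha'(\alpha(y))-y\|_2\le4\rho$ on $Y$.

*Lemma 3:* There is an absolute constant $C_0$ with the following property. Let $A\in[-1,1]^{N\times M}$, $L=\log(4NM)$, and $0<\mu\le r$. Then there are an integer $1\le k\le C_0L^7(r/\mu)^2$ and continuous maps
$$\phi:\{u\in\mathbb R^M:\|u\|_1\le r\}\to(0,1)^k,\qquad\psi:[0,1]^k\to\mathbb R^N$$
such that $\|\psi(\phi(u))-Au\|_\infty\le\mu$ for all $u$ in the domain.

*Proof:* By scaling, assume $r=1$. It suffices to find maps through $\mathbb R^k$, since the image of $\phi$ is compact and can be moved affinely into the open cube. If $\mu\le N^{-1/2}$, take $k=N$ and $\phi(u)=Au$. Otherwise put
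$$t=\lceil\log_2(32N)\rceil,\qquad\eta=\frac{\mu}{2tL},\qquad B=\begin{pmatrix}A&-A\\-A&A\end{pmatrix}.$$
Let $\Delta$ be the probability simplex in $\mathbb R^{2M}$, and let $P=B\Delta$. The set $P$ is also the image under $B$ of the unit $\ell_1$ ball. It contains $(Au,-Au)$ whenever $\|u\|_1\le1$.

*Step 1: A smoothing map.* For $w\in P$, let $p(w)$ be the unique minimizer over $\Delta$ of
$$\eta\sum_ip_i\log p_i+\eta\log\sum_j\exp\big((Bp-w)_j/\eta\big),$$
and put $S(w)=Bp(w)\in P$.

At a point with $Bp=w$, the objective is at most $\eta\log(2N)$. At any $p$ it is at least $\|Bp-w\|_\infty-\eta\log(2M)$, because the coordinates of $Bp-w$ come in opposite pairs. Therefore
$$\|S(w)-w\|_\infty\le\eta L.\tag{3}$$

The minimizer $p$ is positive. Let $q$ be the probability vector proportional to $\exp((Bp-w)/\eta)$. Up to constant vectors,
$$\eta\log p=-B^Tq,\qquad\eta\log q=Bp-w .$$
Let $(p',q')$ correspond to another point $w'$. Subtract the equations, pair them with $p-p'$ and $q-q'$, and add. The terms containing $B$ cancel. Pinsker's inequality, in the form $\langle p-p',\log p-\log p'\rangle\ge\|p-p'\|_1^2$, gives
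$$\eta\big(\|p-p'\|_1^2+\|q-q'\|_1^2\big)\le\|q-q'\|_1\|w-w'\|_\infty .$$
Consequently
$$\|p(w)-p(w')\|_1\le\|w-w'\|_\infty/(2\eta).\tag{4}$$

*Step 2: Covering.* Given $w=Bp\in P$, average $\nu=\lceil8L/\eta^2\rceil$ columns of $B$ drawn independently from $p$. By Hoeffding's inequality, the average is within $\eta/2$ of $w$ in the maximum norm, except with probability at most $2Ne^{-L}<1$. So $P$ is covered by $Q=(2M)^\nu$ maximum-norm balls of radius $\eta/2$, and $\log Q=O(L^2/\eta^2)$.

Suppose $Y\subset P$ has maximum-norm diameter at most $\delta$, and let $w_0\in Y$. By (4),
$$S(Y)\subset S(w_0)+\frac{\delta}{2\eta}P .$$
Thus $S(Y)$ is a union of $Q$ sets of diameter at most $\delta/2$. Since $P$ has diameter at most $2$, the compact set $S^t(P)$ is a union of $Q^t$ sets of diameter at most $2^{1-t}$.

*Step 3: Encoding.* Apply the quoted result to $S^t(P)$ with $\rho=2^{1-t}\sqrt{2N}$. Our choice of $t$ gives $4\rho\le\mu/2$. The dimension is
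$$k=O(t\log Q)=O(t^3L^4/\mu^2)=O(L^7/\mu^2).$$
Let $\phi(u)=\alpha(S^t(Au,-Au))$, and let $\psi$ consist of the first $N$ coordinates of $\alpha'$. By (3), the error is at most $t\eta L+4\rho\le\mu$. ∎

### B. Continuous Assignment With Few Defects

For $c\in\mathbb R^N$ and $x\in\Pi$, put $\operatorname{gap}_c(x)=\max_{y\in\Pi}\langle c,y-x\rangle$. Call $z\in[0,1]^N$ a *$k$-solution for $c$* if some $x\in\Pi$ satisfies
$$\|z-x\|_1\le24k,\qquad\operatorname{gap}_c(x)\le50kn.\tag{5}$$
A *polyhedron* below means a finite union of compact convex polytopes.

*Lemma 4:* Let $k\ge1$, let $X$ be a polyhedron of dimension at most $k$, and let $c:X\to[0,2n]^N$ be continuous. Then there is a continuous $z:X\to[0,1]^N$ such that $z(\theta)$ is a $k$-solution for $c(\theta)$ for every $\theta\in X$.

*Proof:* Let $\mathcal B=\operatorname{conv}\Pi$. For a nonempty face $F$ of $\mathcal B$, let $\Gamma_F$ be the union of the permutations in $F$. The dimension of $F$ equals the number of edges of $\Gamma_F$, minus $2n$, plus its number of components [17].

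Every edge of $\Gamma_F$ lies in a perfect matching. So each component is either a single edge or has minimum degree at least two. Call a vertex of degree at least three a *branch vertex*. The dimension formula shows that the sum of $\deg v-2$ over the branch vertices is at most $2\dim F$. Hence their total degree is at most $6\dim F$.

Call a row or column *clean* for $z\in[0,1]^N$ if the corresponding row or column of $z$ is a standard basis vector.

*Step 1: A universal map.* We construct a continuous $\zeta:\mathcal B\to[0,1]^N$ with the following property.

> For every face $F$ and every $y\in F$, the vector $\zeta(y)$ is supported on $\Gamma_F$, and at most $3\dim F$ non-branch vertices of $\Gamma_F$ are unclean for it.

Put $\zeta(x)=x$ on $\Pi$. Let $F$ have dimension $j\ge1$, and suppose $\zeta$ is defined on its boundary. A non-branch vertex of $\Gamma_F$ is also a non-branch vertex for every subface. So each $z\in\zeta(\partial F)$ is supported on $\Gamma_F$ and has at most $3(j-1)$ unclean non-branch vertices.

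Partition the edges of $\Gamma_F$ into *threads*, meaning maximal trails whose interior vertices have degree two. List the edges as $e_1,\dots,e_p$, thread by thread, and in order along each thread. Fix $x\in F\cap\Pi$. For $0\le t\le p$, let $W_t(z)$ be the result of moving the coordinate $e_i$ linearly from its value in $z$ to its value in $x$ during the time interval $[i-1,i]$.

During that interval, all but three non-branch vertices see only the values of $x$ or only the values of $z$. The possible exceptions are the two ends of $e_i$ and, if the current thread is a cycle component, its starting vertex. So $W_t(z)$ has at most $3j$ unclean non-branch vertices.

We have $W_0(z)=z$ and $W_p(z)=x$. Choose $o$ in the relative interior of $F$, and set
$$\zeta\big((1-t)y+to\big)=W_{tp}(\zeta(y)),\qquad y\in\partial F,\quad0\le t\le1 .$$
This is a continuous extension to $F$ with the required property.

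*Step 2: Mapping $X$ to faces of small dimension.* Triangulate $X$ so finely that $c$ varies by at most $1/2$ in the maximum norm on each simplex. At each vertex, choose an optimal permutation. It has gap at most $n$ on every simplex that contains this vertex.

For a simplex $\sigma$, let $F_\sigma$ be the smallest face of $\mathcal B$ containing the permutations chosen at its vertices. Then $\Gamma_{F_\sigma}$ is the union of these at most $k+1$ permutations.

For $j\ge1$, the $j$-skeleton of a convex polytope is $(j-1)$-connected, by cellular approximation [18, Sec. 4.1]. We can therefore extend the choice at the vertices, one dimension at a time, to a continuous $y:X\to\mathcal B$ that sends each $j$-simplex $\sigma$ into the $j$-skeleton of $F_\sigma$. Put $z=\zeta\circ y$.

*Step 3: Verification.* Fix $\theta\in\sigma$. The point $y(\theta)$ lies in a face $F\subset F_\sigma$ of dimension at most $k$. Let $E$ be the set of edges of $\Gamma_F$ with an endpoint that is unclean for $z(\theta)$. Branch vertices account for at most $6k$ of these edges, and the other unclean vertices for at most $6k$. So $|E|\le12k$.

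Outside $E$, the vector $z(\theta)$ is the indicator of a matching $\mathcal M$. Every row that $\mathcal M$ misses is an endpoint of an edge in $E$. We can thus complete $\mathcal M$ to a permutation $x$ by adding at most $12k$ edges. Then $\|z(\theta)-x\|_1\le24k$.

Assignment duality for $c=c(\theta)$ gives reduced costs $\bar c_{ab}=u_a+v_b-c_{ab}\ge0$. They vanish on an optimal permutation, and $\operatorname{gap}_c(x')=\langle\bar c,x'\rangle$ for all $x'\in\Pi$. If that optimal permutation contains $(a,b')$ and $(a',b)$, then
$$\bar c_{ab}\le\bar c_{ab}+\bar c_{a'b'}=c_{ab'}+c_{a'b}-c_{ab}-c_{a'b'}\le4n .$$
The matching $\mathcal M$ lies in a union of at most $k+1$ permutations, each of gap at most $n$. Therefore
$$\operatorname{gap}_c(x)\le(k+1)n+12k\cdot4n\le50kn.\qquad∎$$

*Lemma 5:* Let $0<\mu\le n$. If $z$ is a $k$-solution for $c$, and $z'$ is a $k$-solution for $c+\mu z$, then $\|z-z'\|_1\le300kn/\mu$.

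*Proof:* Let $x$ and $x'$ be the permutations given by (5). We have $\langle z,x-x'\rangle\ge d(x,x')-24k$, and so
$$50kn\ge\langle c+\mu z,\,x-x'\rangle\ge-50kn+\mu\big(d(x,x')-24k\big).$$
Thus $d(x,x')\le124kn/\mu$. It follows that $\|z-z'\|_1\le48k+2d(x,x')\le300kn/\mu$. ∎

### C. Nested Fixed Point

*Step 1: Parameters.* Let $A$ be the $N\times N^{m-1}$ matrix obtained by unfolding $\mathbf H$, with rows indexed by its last index. Put $\Psi(z)=n^{2-m}z^{\otimes(m-1)}$, so that $g(z)=A\Psi(z)$ extends $g$ to all vectors. Let $\beta=(m-1)2^{m-2}$. Telescoping the tensor product gives, for $\|z\|_1,\|z'\|_1\le2n$,
$$\|g(z)-g(z')\|_\infty\le\|\Psi(z)-\Psi(z')\|_1\le\beta\|z-z'\|_1.\tag{6}$$

Set
$$L=\log(4N^m),\qquad\Lambda=\big(10^5C_0\beta^2L^7n^2\big)^{1/3}.$$
We will find $x\in\Pi$ with
$$s(x)\le(6+2\beta)\Lambda.\tag{7}$$
By (2) and the lower bound on $\kappa$, this proves Theorem 1. Since $s(x)\le n$ always holds, we may assume $\Lambda\le n$.

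Put $\mu_j=2^{-j}\Lambda$ and $r_j=16n\cdot8^{-j}$. Let $J\ge1$ be the least integer with $r_{J+1}\le\Lambda$. For $1\le j\le J$ we have $\mu_j\le\beta r_j$. Apply Lemma 3 with radius $\beta r_j$ and error $\mu_j$ to obtain $k_j$, $\phi_j$, and $\psi_j$.

Let $D_j=\sum_{i=j}^Jk_i$. Summing a geometric series gives
$$D_j\le300\,C_0\beta^2L^7(n/\Lambda)^2\,16^{-j}.$$
By the choice of $\Lambda$,
$$300D_jn/\mu_j\le n\,8^{-j}\le r_{j+1}.\tag{8}$$
In particular $24D_j\le n$, so every $D_j$-solution has $\ell_1$-norm at most $2n$.

Let $\Theta=\prod_{j=1}^J[0,1]^{k_j}$, and write its points as $\theta=(\theta_1,\dots,\theta_J)$. Define $c_0(\theta)$ by clipping each coordinate of $\sum_j\psi_j(\theta_j)$ to $[0,n]$. Put $X_1=\Theta$ and $z_0=0$.

*Step 2: The stages.* For $j=1,\dots,J$, suppose we have a polyhedron $X_j\subset\Theta$ of dimension at most $D_j$, on which $z_0,\dots,z_{j-1}$ are defined and continuous. The map
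$$c_{j-1}=c_0+\sum_{1\le i<j}\mu_iz_i$$
sends $X_j$ into $[0,2n]^N$. Lemma 4 gives a continuous $z_j$ on $X_j$ that is everywhere a $D_j$-solution for $c_{j-1}$. Put $c_j=c_{j-1}+\mu_jz_j$.

We claim that
$$\|z_j-z_{j-1}\|_1\le r_j\quad\text{on }X_j .$$
For $j=1$ this is the bound $\|z_1\|_1\le2n$. For $j\ge2$, a $D_j$-solution is also a $D_{j-1}$-solution, so the claim follows from Lemma 5 and (8).

By (6), the vector $u_j=\Psi(z_j)-\Psi(z_{j-1})$ lies in the domain of $\phi_j$. The map $\phi_j\circ u_j$ is continuous, with compact image in the open cube. Since $\psi_j$ is uniformly continuous, every sufficiently close piecewise affine approximation $f_j:X_j\to[0,1]^{k_j}$ of this map satisfies
$$\big\|\psi_j(f_j(\theta))-\big(g(z_j(\theta))-g(z_{j-1}(\theta))\big)\big\|_\infty\le2\mu_j\qquad(\theta\in X_j).\tag{9}$$

We choose $f_j$ so that the polyhedron
$$X_{j+1}=\{\theta\in X_j:\ \theta_j=f_j(\theta)\}$$
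has dimension at most $D_j-k_j$. To see that this is possible, triangulate $X_j$ so that $\theta\mapsto\theta_j-f_j(\theta)$ is affine on each simplex. On a simplex where it has rank $k_j$, all fibers have dimension at most $D_j-k_j$. On any other simplex, its image has measure zero. Add to $f_j$ a small constant vector that avoids these finitely many null sets. This gives the dimension bound and preserves (9).

Finally, extend $f_j$ to a continuous map $\Theta\to[0,1]^{k_j}$ by Tietze's theorem. If $X_j$ is empty, the stage is vacuous and we take $f_j$ constant.

*Step 3: The stationary permutation.* By Brouwer's theorem, $(f_1,\dots,f_J):\Theta\to\Theta$ has a fixed point $\theta^*$. By induction on $j$, it lies in every $X_j$. From now on, all maps are evaluated at $\theta^*$. Summing (9) and using $g(0)=0$ gives
$$\Big\|\sum_j\psi_j(\theta_j^*)-g(z_J)\Big\|_\infty\le2\Lambda .$$

Let $x\in\Pi$ maximize $\langle c_J,\cdot\rangle$. It is a $D_J$-solution for $c_J=c_{J-1}+\mu_Jz_J$. Lemma 5 and (8) give $\|x-z_J\|_1\le r_{J+1}\le\Lambda$. By (6),
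$$\Big\|\sum_j\psi_j(\theta_j^*)-g(x)\Big\|_\infty\le(2+\beta)\Lambda .$$
Clipping does not increase this distance, because $g(x)\in[0,n]^N$. Also $\|c_J-c_0\|_\infty\le\sum_j\mu_j\le\Lambda$. Hence $\|c_J-g(x)\|_\infty\le(3+\beta)\Lambda$.

For every $y\in\Pi$, the optimality of $x$ now yields
$$\langle g(x),y-x\rangle\le\langle c_J,y-x\rangle+(3+\beta)\Lambda\|y-x\|_1\le(6+2\beta)\Lambda\,d(x,y).$$
This is (7), and Theorem 1 follows. ∎
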